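\documentclass[11pt,a4paper]{article}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\UR}{\mathrm{UR}_{\mathrm{nc}}}
\newcommand{\HNC}{\mathbb{H}_{\mathbb{NC}}}
\newcommand{\ov}{\overline}

\title{The Polynomiality of the Horn Non-Clausal Class:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imaz introduced the class $\HNC$ of Horn non-clausal formulas, along with a
non-clausal unit-resolution calculus $\UR$. His main theorem says that $\UR$
decides the satisfiability of these formulas in polynomial time.

We give a short, self-contained proof. Every rule shrinks the formula while
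keeping it equivalent and Horn non-clausal. When no rule applies, either the
formula is the empty disjunction or its positive unit conjuncts form a model.
Hence, on a Horn non-clausal conjunction in negation normal form whose tree has
$n$ nodes, the rules may be applied in any order: they reach the correct verdict
within $2n$ steps, in total time $O(n^2)$.

The invariant used is a count of positive literals known from description logics.
It also reduces Imaz's characterization of $\HNC$ by clausal forms to the identity
$a+\max(b,c)=\max(a+b,a+c)$.

\medskip
\noindent{\bf Field:} {\em Automated Reasoning in Propositional Logic.}
\end{abstract}

\section{Introduction}

Non-clausal (NC) formulas nest conjunctions and disjunctions freely, and
distributing them into clauses may increase their size exponentially. Horn
formulas, on the other hand, are clausal, and their satisfiability is decided by
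unit resolution alone \cite{HW}. Imaz \cite{Imaz} combined the two notions. He
calls a formula in negation normal form \emph{Horn non-clausal} when, in each of
its disjunctions, positive literals occur in at most one disjunct. His two
principal results are the following.

\begin{itemize}
\item \emph{Characterization.} A formula is Horn non-clausal iff distributivity
turns it into a Horn formula \cite[Theorems 3.23 and 3.30]{Imaz}.
\item \emph{Polynomiality, the main theorem.} The calculus $\UR$ derives the empty
disjunction from a Horn non-clausal formula iff that formula is unsatisfiable,
and it tests this in polynomial time \cite[Lemmas 4.5 and 4.6]{Imaz}.
\end{itemize}

In \cite{Imaz}, the first result takes two structural inductions on different
depth measures and a clause-by-clause expansion of disjunctions. For the second,
the completeness proof is omitted and the running time is sketched. Completeness
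proofs for variants of the calculus appear in later papers
\cite{ImazReg,ImazPos,ImazASP}. Here we prove both results from the definitions.

Firstly, we replace the definition of the class with the inequality
$p(\varphi)\le 1$, where $p$ evaluates $\varphi$ with $+$ in place of $\vee$ and
$\max$ in place of $\wedge$. Distributivity leaves $p$ unchanged, and this is the
characterization. No rule of $\UR$ increases $p$, so derivations stay in the class.

Secondly, we prove the main theorem by inspecting only the formula at which the
calculus stops. Unless it is the empty disjunction, make its positive unit
conjuncts true and all other variables false. Then \emph{every negative literal
left in the formula is true, however deeply it is nested}, because otherwise a
rule would apply. Each remaining disjunction has a disjunct made of negative
literals only, so we have a model. No refutation has to be constructed, and the
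proof uses neither the clausal form, nor new variables, nor any theorem on Horn
clauses. It covers every order of rule application and yields the least model.

Thirdly, as a supplement that the main proof does not need, we note that $p$ and
a standard translation to Horn clauses give a linear-time satisfiability test,
whose existence was conjectured in \cite[Section 7.1]{Imaz}.

The ingredients are old. The final assignment is the classical one for Horn
clauses, and $p$ is a propositional version of a count due to Hustadt, Motik and
Sattler \cite{HMS}. What we contribute is their use in a short proof for $\UR$.

Section \ref{sec:back} fixes the notation. Section \ref{sec:class} proves the
characterization, Section \ref{sec:main} the main theorem and Section
\ref{sec:linear} the linear bound. The last three sections discuss related work,
mention further questions and conclude.

\section{Background and Notation}\label{sec:back}

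We keep the notation of \cite{Imaz}. Variables $A,B,\ldots$ are the positive
literals and $\ov A,\ov B,\ldots$ are the negative ones. The complement of a
literal $\ell$ is $\ov\ell$.

\begin{definition}
A formula in \emph{negation normal form} (NNF) is a literal, a conjunction
$\{\wedge\ \varphi_1\ldots\varphi_k\}$ or a disjunction
$(\vee\ \varphi_1\ldots\varphi_k)$, where the $\varphi_i$ are NNFs. They are called
its \emph{conjuncts} or \emph{disjuncts}, or generally its \emph{arguments}. An
\emph{NC formula} may also use the connective $\neg$.
\end{definition}

As in \cite{Imaz}, inputs contain no constants, so $k\ge1$. The one exception is
the \emph{empty disjunction} $(\vee)$, which is false and is created by the
calculus. Formulas are trees, except in Section \ref{sec:linear}, and a
sub-formula always means a particular occurrence. We identify an interpretation
with the set of variables that it makes true. Running times refer to a
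random-access machine, with the variables numbered consecutively.

\begin{definition}
A \emph{clausal formula} is a conjunction of disjunctions of literals. It is
\emph{Horn} if each of these disjunctions has at most one positive literal. The
\emph{clausal form} $cl(\varphi)$ of an NNF $\varphi$ is the clausal formula
obtained by distributing $\vee$ over $\wedge$, merging nested equal connectives,
and adding or removing connectives with a single argument.
\end{definition}

Repeated literals and tautological clauses are kept in $cl(\varphi)$. The
characterization requires this convention, as $(\vee\ A\ A)$ shows.

\section{The Horn-NC Class and its Clausal Forms}\label{sec:class}

\begin{definition}[\cite{Imaz}]\label{def:hnf}
An NNF is \emph{negative} if no positive literal occurs in it. An NNF is
\emph{Horn-NNF} (HNF) if each of its disjunctions has at most one non-negative
disjunct. An NC formula is \emph{Horn-NC}, or belongs to $\HNC$, if pushing its
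negations inwards by De Morgan's laws yields an HNF.
\end{definition}

Pushing negations inwards takes linear time and preserves equivalence, so it is
enough to study NNFs.

\begin{definition}
The integer $p(\varphi)$ is given by $p(A)=1$, \ $p(\ov A)=0$ and
\[
p\bigl(\{\wedge\ \varphi_1\ldots\varphi_k\}\bigr)=\max_i\,p(\varphi_i),
\qquad
p\bigl((\vee\ \varphi_1\ldots\varphi_k)\bigr)=\sum_i p(\varphi_i).
\]
In particular, the empty disjunction has value $0$.
\end{definition}

\begin{lemma}\label{lem:p}
An NNF $\varphi$ is HNF iff $p(\varphi)\le1$.
\end{lemma}

\begin{proof}
A sum or maximum of non-negative integers is at least each of its terms, and it
is zero iff all of them are. So $p(\psi)\le p(\varphi)$ for every sub-formula
$\psi$, and $p(\psi)=0$ iff $\psi$ is negative. A disjunction with two non-negative
disjuncts therefore forces $p(\varphi)\ge2$. If there is no such disjunction, every
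sum in the evaluation of $p(\varphi)$ has at most one non-zero term, so no value
above $1$ ever arises.
\end{proof}

\begin{theorem}\label{th:char}
An NNF $\varphi$ is HNF iff $cl(\varphi)$ is Horn.
\end{theorem}

\begin{proof}
The operations $+$ and $\max$ are associative, and
$a+\max_i b_i=\max_i(a+b_i)$. Hence $p(cl(\varphi))=p(\varphi)$. On a clausal formula,
$p$ is the largest number of positive literals in a clause. Now apply Lemma
\ref{lem:p}.
\end{proof}

Since $cl(\varphi)$ is equivalent to $\varphi$ and Horn formulas are HNF, it follows
that $\HNC$ and the Horn class express the same Boolean functions.

\section{NC Unit-Resolution and the Main Theorem}\label{sec:main}

\subsection{The Calculus}

As in \cite{Imaz}, the input is a conjunction; any other formula $\varphi$ is first
written $\{\wedge\ \varphi\}$. A \emph{unit} is a literal that is a conjunct of the
root.

\begin{definition}[\cite{Imaz}]\label{def:calc}
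The calculus $\UR$ consists of five rules.
\begin{description}
\item[$\mathrm{UR}$:] Let $\ell$ be a unit, and take an occurrence of $\ov\ell$ that
lies inside a disjunction. From the innermost such disjunction, delete the
disjunct $\mathcal C$ that contains this occurrence. If instead $\ov\ell$ is itself
a unit, read it as the clause $(\vee\ \ov\ell)$, so that it is replaced by $(\vee)$.
\item[$\mathbf F_\vee$:] Delete a disjunct that is $(\vee)$.
\item[$\mathbf F_\wedge$:] Replace a conjunction that has a conjunct $(\vee)$ by $(\vee)$.
\item[$\odot\phi$:] If an argument of a connective has just one argument $\phi$ of
its own, replace it by $\phi$.
\item[$\odot\odot$:] If an argument of a connective has that same connective,
replace it by the list of its own arguments.
\end{description}
\end{definition}

In UR, only conjunctions lie between $\mathcal C$ and the chosen occurrence, so
$\mathcal C$ is false whenever $\ov\ell$ is. It is the sub-formula called
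$\mathcal C(\ov\ell)$ in \cite{Imaz}. Reading a unit as a one-literal clause is
implicit there (see the end of \cite[Example 4.8]{Imaz}), and is needed to refute
$\{\wedge\ A\ \ov A\}$.

The root remains a conjunction until $\mathbf F_\wedge$ turns the whole formula into
$(\vee)$. No rule applies to $(\vee)$ alone.

\subsection{Completeness and Polynomiality}

Let the \emph{weight} of a formula be its number of connectives plus twice its
number of literal occurrences.

\begin{lemma}\label{lem:step}
A step of $\UR$ turns an HNF into an equivalent HNF of smaller weight.
\end{lemma}

\begin{proof}
\emph{Equivalence.} The last four rules are Boolean identities. In UR, the unit
$\ell$ survives the step. If $\ell$ is false, the old and new formulas are both
false. If $\ell$ is true, the step deletes a false disjunct or replaces a false
literal by $(\vee)$.

\emph{HNF.} In the evaluation of $p$, a step drops a term from a sum, replaces a
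value by $0$, or regroups a sum or a maximum. As $+$ and $\max$ are monotone, $p$
does not increase, and Lemma \ref{lem:p} applies.

\emph{Weight.} A step either removes nodes or turns a literal into $(\vee)$.
\end{proof}

\begin{lemma}\label{lem:stop}
If no rule applies to an HNF conjunction $\psi$, then the set $\mathcal I$ of its
positive units is a model of $\psi$.
\end{lemma}

\begin{proof}
Since $\mathbf F_\vee$ and $\mathbf F_\wedge$ do not apply, $(\vee)$ does not occur in
$\psi$. Since $\odot\odot$ and $\odot\phi$ do not apply, each conjunct of $\psi$ is a
unit or a disjunction with at least two disjuncts.

Let $\ov A$ be a negative literal occurring in $\psi$. It is a unit or lies inside a
disjunction, so UR would apply if $A$ were a unit. Hence $A\notin\mathcal I$, and
$\ov A$ is true. Every negative sub-formula of $\psi$ is then true, because it is
built from true literals by non-empty conjunctions and disjunctions.

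Thus all units are true, whether positive or negative. Any other conjunct has at
least two disjuncts. As $\psi$ is HNF, one of them is negative, and so is true.
\end{proof}

\begin{theorem}[Main theorem]\label{th:main}
Let $\varphi$ be an HNF conjunction whose tree has $n$ nodes. Apply the rules of
$\UR$, in any order, for as long as possible.
\begin{enumerate}
\item[(i)] The process stops within $2n$ steps and can be carried out in time $O(n^2)$.
\item[(ii)] The last formula is $(\vee)$ iff $\varphi$ is unsatisfiable.
\item[(iii)] If $\varphi$ is satisfiable, the positive units of the last formula form
the least model of $\varphi$.
\end{enumerate}
\end{theorem}

\begin{proof}
The weight starts at no more than $2n$ and drops at each step by Lemma
\ref{lem:step}. Each step takes time $O(n)$: record the units in a table, traverse
the tree to find where a rule applies, and edit the tree there. This proves (i).

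By Lemma \ref{lem:step}, the last formula $\psi$ is an HNF equivalent to $\varphi$. If
$\psi=(\vee)$, then $\varphi$ is unsatisfiable. Otherwise $\psi$ is a conjunction, and
its positive units form a model by Lemma \ref{lem:stop}. Every model of $\psi$
contains these units. This proves (ii) and (iii).
\end{proof}

\begin{example}
The following formula has $p=1$:
\[
\{\wedge\ \ A\ \ (\vee\ \ \ov A\ \ \{\wedge\ \ B\ \
(\vee\ \ \ov C\ \ \{\wedge\ \ov B\ D\}\ \ \ov E)\})\}.
\]
UR deletes $\ov A$, after which $\odot\phi$ and $\odot\odot$ give
$\{\wedge\ \ A\ \ B\ \ (\vee\ \ov C\ \{\wedge\ \ov B\ D\}\ \ov E)\}$. Now $B$ is a unit, and UR
deletes $\{\wedge\ \ov B\ D\}$. No rule applies to the result
$\{\wedge\ \ A\ \ B\ \ (\vee\ \ov C\ \ov E)\}$, so the least model is $\{A,B\}$.
\end{example}

\begin{corollary}
The satisfiability of Horn-NC formulas is decidable in quadratic time, and it is
P-complete.
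\end{corollary}

\begin{proof}
Push the negations inwards and apply Theorem \ref{th:main}. For hardness, $\HNC$
contains the Horn formulas, whose satisfiability problem is P-complete \cite{DEGV}.
\end{proof}

\noindent{\bf Remark.} Lemma \ref{lem:stop} invokes UR only for positive $\ell$.
Theorem \ref{th:main} therefore also holds when UR is restricted to positive units.

\section{An Additional Property: Linear Time}\label{sec:linear}

If only the verdict is wanted, and not a derivation, the quadratic bound can be
improved. Here we use the theorem of Dowling and Gallier \cite{DG} that the
satisfiability of a clausal Horn formula is decidable in time linear in its length.

\begin{theorem}\label{th:linear}
Let an NC formula be given as a tree or as a directed acyclic graph, with $n$ nodes
and arcs in total. In time $O(n)$ one can decide whether it is Horn-NC and, if it
is, whether it is satisfiable.
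\end{theorem}

\begin{proof}
Push the negations inwards, using at most two copies of each node, and keep only
the nodes reachable from the root $r$. Evaluate $p$ bottom-up, and reject as soon as
a value exceeds $1$. By Lemma \ref{lem:p}, this recognizes the class.

Now suppose that $p(v)\in\{0,1\}$ at every node $v$. For a leaf $v$, let $\lambda_v$ be
its literal. For any other node, let $\lambda_v$ be a literal on a fresh variable,
positive if $p(v)=1$ and negative if $p(v)=0$. Let $H$ be the conjunction of the
clause $(\vee\ \lambda_r)$ and the clauses
\[
\begin{array}{ll}
(\vee\ \ \ov{\lambda_v}\ \ \lambda_w) & \text{for each conjunction $v$ and each conjunct $w$ of $v$},\\[1mm]
(\vee\ \ \ov{\lambda_v}\ \ \lambda_{w_1}\ldots\lambda_{w_k}) & \text{for each disjunction $v$ with disjuncts $w_1,\ldots,w_k$}.
\end{array}
\]
These have $1-p(v)+p(w)\le1$ and $1-p(v)+\sum_i p(w_i)=1$ positive literals,
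respectively. So $H$ is Horn, and it has length $O(n)$.

A model of the input extends to a model of $H$ by giving each $\lambda_v$ the truth
value of the sub-formula at $v$. Conversely, in a model of $H$, induction from the
leaves shows that the sub-formula at $v$ is true whenever $\lambda_v$ is, and
$\lambda_r$ is true. It remains to test $H$ by \cite{DG}.
\end{proof}

\section{Related Work}

\noindent{\bf Horn Non-Clausal Formulas.} The class, the calculus, Theorem
\ref{th:char}, the completeness and polynomiality statements, P-completeness and
linear recognition are due to Imaz \cite{Imaz}. He later carried the calculus over
to regular many-valued logic \cite{ImazReg}, possibilistic logic \cite{ImazPos} and
nested answer set programs \cite{ImazASP}, with completeness proofs. We have not
examined those later proofs, so our detailed comparison is with \cite{Imaz} only.
Horn-like non-clausal satisfiability was studied earlier by Altamirano \cite{Alt},
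and nested Horn rules were used in program analysis by Nielson and Seidl \cite{NS}.

\medskip
\noindent{\bf Unit Resolution.} Its completeness for Horn clauses goes back to
Henschen and Wos \cite{HW}. The textbook proof propagates the positive units and
makes all other variables false. Lemma \ref{lem:stop} is that argument, with
negative sub-formulas taking the place of negative literals.

\medskip
\noindent{\bf Description Logics and Translations.} Hustadt, Motik and Sattler
\cite{HMS} defined Horn-$\mathcal{SHIQ}$ through a recursive count of positive
literals by sums and maxima; see also \cite{KRH}. Our $p$ is essentially the
propositional part of that count. The formula $H$ of Section \ref{sec:linear} is the
translation of Plaisted and Greenbaum \cite{PG}, with signs chosen for the new
literals so as to preserve the Horn property, as is done for Horn-$\mathcal{SHIQ}$.
We claim no novelty for that technique. It proves tractability by reduction to the
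clausal case, but it does not by itself show that $\UR$ is complete.

\section{Future Work}

Theorem \ref{th:linear} does not produce a $\UR$ derivation. We have not addressed the
suggestion in \cite{Imaz} that the calculus itself can be implemented in linear
time. It would also be useful to check how much of Lemma \ref{lem:stop} carries over
to the many-valued and possibilistic calculi.

\section{Conclusion}

The main theorem of \cite{Imaz} follows from two facts. Each rule of $\UR$ replaces an
HNF with a smaller equivalent HNF, and an HNF conjunction to which no rule applies
is satisfied by its positive units. The count that keeps derivations inside the
class also gives its characterization by clausal forms.

\end{document}
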